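\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[page]{appendix}
\usepackage[breaklinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Was}{\mathcal{W}}
\DeclareMathOperator{\Var}{Var}

\title{Queues with inspection cost in heavy traffic: Asymptotic uniqueness under general service and time-varying demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A customer who cannot see a queue may join it, leave, or pay to look first. The equilibrium of this game is understood for identical customers at an M/M/1 queue in steady state. Clarkson, Avrachenkov and Altman ask what happens under general service times and under time-varying demand. We answer both questions in heavy traffic, for any fixed number of identical parallel queues and any number of customer classes. Measured in mean service times, suppose that rewards are of order $N$ and inspection costs are at least of order $N$. Suppose also that service times have a finite sixth moment and that the Poisson demand has an average shortfall below capacity of $O(1/N)$. We prove that, uniformly in time, the workload distribution in every Nash equilibrium is within $o(N)$ of that in the unique equilibrium of a Brownian game, and that the initial state is forgotten on the time scale $N^2$. The Brownian steady state solves a convex programme. For one class we solve it explicitly: wherever customers inspect and welfare is positive, lowering the inspection cost is more effective than raising the reward. For two classes, cheaper inspection can harm one class without helping the other.
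\end{abstract}

\section{Introduction and Model} \label{sec:intro}
Hospitals, airports and theme parks publish their waiting times, but a customer must take some trouble to look them up. Whether the trouble is worthwhile depends on how unpredictable the queues are, which depends in turn on how many other customers look. In this paper we study the resulting game under conditions typical of such facilities: service times are not exponential, demand changes over time, customers differ, and one enquiry may reveal several queues.

The classical models lie at two extremes. In Naor's \cite{Naor}, each arrival to an M/M/1 queue sees its length and weighs a reward $R$ against a waiting cost $c_w$ per unit time. In that of Edelson and Hildebrand \cite{EH}, arrivals see nothing. Hassin and Roet-Green \cite{HR} let each arrival choose between joining blindly, balking, and inspecting at a cost $C_I$. They prove that the steady-state equilibrium is unique and that social welfare is greatest when $C_I$ is least. Clarkson, Avrachenkov and Altman \cite{CAA} find the equilibrium probabilities whenever at most two of the three actions are used. They also show that, where customers inspect and welfare is positive, a cut in $C_I$ is worth more than an equal rise in $R$, and that a rise in $R$ can lower welfare.

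These analyses rest on the stationary distribution of a birth--death chain. The conclusion of \cite{CAA} proposes two extensions for which it is unavailable: general service times, described there as ``extremely challenging analytically'', and an arrival rate which varies and may exceed the service rate. Uniqueness is a real concern. Kerner \cite{Kerner} shows that the observable M/G/1 queue can have several equilibria, and Xu and Hajek \cite{XH} find several when customers pay to sample parallel queues.

Our model has $k\geq1$ identical first-come-first-served queues, each with one server. Service times are independent copies of a variable $S$ with $E[S^6]<\infty$. We choose the unit of time so that $E[S]=1$ and write $s=E[S^2]/2$, so $s=1$ for exponential service. There are finitely many customer classes. Class $j$ arrives in a Poisson process whose rate $\lambda_j(\tau)$ at time $\tau$ is measurable and locally bounded, and we write $\lambda=\sum_j\lambda_j$. Each class has its own $R$, $c_w$ and $C_I$, which matter only through
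$$\theta_j=R/c_w-1>0 \qquad\text{and}\qquad \kappa_j=C_I/c_w>0 .$$
An arrival knows the time, their class and the description of the system, but not its state or their own service time. They may balk, join any queue blindly, or pay to inspect all the queues before deciding. We treat two versions: inspection reveals either the queue lengths, as in \cite{HR,CAA}, or the workloads, as when waiting times are posted.

Our main result, Theorem \ref{thm:main}, concerns heavy traffic. We assume that every $\theta_j$ is of order $N$, that every $\kappa_j$ is at least of order $N$, and that the shortfall of demand below capacity averages $O(1/N)$ over each period of length $N^2$. Demand may exceed capacity by any amount, and its size and composition may change arbitrarily fast. Take any two equilibria with the same classes, the same demand and the same $s$, and with initial workloads of order at most $N$. They may have different service distributions and different kinds of inspection. We prove that, for each $\epsilon>0$ and large $N$, their workload distributions are within $\epsilon N$ of each other at all times after $T_\epsilon N^2$. If they start close, they are close throughout. Either may be replaced by the equilibrium of a Brownian game, which is unique. Hence, to leading order, there is one equilibrium, it depends on the service distribution through two moments, and under constant demand it approaches a steady state.

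This steady state can be computed. It minimises a convex function of the decision probabilities (Theorem \ref{thm:brown}). For one class we find it explicitly, up to the root of one monotone function when customers balk (Theorem \ref{thm:closed}). The comparison of $C_I$ and $R$ made in \cite{CAA} then extends to the Brownian game for every $k$ and $s$, while the harm from a higher reward vanishes to leading order (Theorem \ref{thm:SW}). With two classes, however, cheaper inspection can be harmful to leading order (Proposition \ref{prop:two}). We also obtain a bound which needs no heavy-traffic assumption: identical customers spend at most $ksc_w$ per unit time on inspection in the long run, whatever its price (Proposition \ref{prop:spend}).

The proof of Theorem \ref{thm:main} uses no stationary distribution. It draws two inequalities from the optimality of customers' choices. The first shows that these choices do not push two equilibria apart. The second shows that each inspection removes a definite amount of variance from the workloads. Inspections must therefore be rare, and this controls the error in a Brownian approximation without our knowing the strategies.

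We now mention other related work. Haviv, Kella and Kerner \cite{HKK} let customers condition on their arrival time in a Markovian loss system, and we use their notion of equilibrium. The purchase of information about parallel exponential queues is studied in steady state in \cite{HH}, with jockeying, and in \cite{XH}, as the number of queues grows. Hu, Li and Wang \cite{HLW} show that welfare can fall as the informed fraction of customers rises. Algorithms for stationary equilibria of non-Markovian queues are given in \cite{RS,DLT}. Atar and Saha \cite{AS} construct an approximate equilibrium in heavy traffic when observation is free. The closest diffusion limit is due to Banerjee, Budhiraja and Estevez \cite{BBE}, who send a prescribed small fraction of arrivals to the shortest of $k$ exponential queues. Their scaling arises here from the customers' own choices, and the density in Section \ref{sec:SW} is their product form with a balking threshold added. As for technique, adding the optimality conditions of two equilibria is familiar from mean field games \cite{LL}, and contraction under a convex potential is classical \cite{Tanaka,AGS}.

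Section \ref{sec:utility} defines utilities, equilibria and the scaling. Section \ref{sec:props} derives the two inequalities, and Section \ref{sec:structure} proves the main theorem. Section \ref{sec:SW} studies welfare and Section \ref{sec:conc} lists open questions. Three technical proofs are in the appendices.

\section{Utility Functions and Equilibria} \label{sec:utility}
Write $V(\tau)$ and $Q(\tau)$ for the vectors of workloads and queue lengths, and $\one$ for the vector of ones. We divide each customer's utility by their waiting cost. At workloads $v$, the utilities to class $j$ of balking, of joining queue $i$, and of inspecting the workloads are then
$$u_{j0}(v)=0,\qquad u_{ji}(v)=\theta_j-v_i,\qquad u_{jI}(v)=\Big(\theta_j-\min_i v_i\Big)^+-\kappa_j .$$
An arrival at time $\tau$ expects $E[u_{ji}(V(\tau))]$ from joining queue $i$ blindly. An inspector chooses a vector $\xi\geq0$ of joining probabilities, with $\xi\cdot\one\leq1$, as a function of what is seen, and expects
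\begin{equation} \label{eq:UI}
E[\xi\cdot(\theta_j\one-V(\tau))]-\kappa_j .
\end{equation}
This is at most $E[u_{jI}(V(\tau))]$. If workloads are seen, the bound is attained by the rule $\xi_j^\circ$, which joins the first queue of least workload provided that workload is below $\theta_j$.

A strategy gives, measurably in $\tau$, each class's action probabilities and inspection rule $\xi_j$. It is an \emph{equilibrium} if, for almost every $\tau$, the arriving classes use only optimal actions and rules, given the law of the state which the strategy generates. The system starts at some time $\tau_*\leq0$ with a random number of customers in each queue, whose services have not begun, and $E|V(\tau_*)|^4<\infty$. We also allow \emph{steady-state} equilibria, as in \cite{HR,CAA}: the rates and strategy are constant and the system is stationary on the whole time axis.

Let $\beta_i(\tau)$ be the rate at which customers join queue $i$ blindly and $\eta_j(\tau)$ the rate at which class $j$ inspects. Both are deterministic. For $N\geq1$, put
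$$X(t)=\frac{V(N^2t)}{N},\qquad c_i(t)=N\big(\beta_i(N^2t)-1\big),\qquad \iota_j(t)=N\eta_j(N^2t).$$
Write $\iota=\sum_j\iota_j$, $b=c+\sum_j\iota_j\xi_j$ and $m(t)=E[X(t)]$. Denoting the increment of a process $M$ by $M(r,t]$, we have
\begin{align}
X(t)&=X(r)+\int_r^t b\,du+M(r,t]+L(r,t], \label{eq:X}\\
m(t)&=m(r)+\int_r^t E[b]\,du+EL(r,t]. \label{eq:m}
\end{align}
The scaled idle time $L_i$ is continuous and increases only when $X_i=0$. The centred input $M_i$ is a martingale with $d\langle M_i\rangle=2s(1+b_i/N)\,dt$. By the random time change representation \cite[Chapter 6]{EK}, the system after time $r$ can be constructed so that
\begin{equation} \label{eq:clock}
M_i(r,t]=\Pi_i\Big(t-r+\frac1N\int_r^t b_i\,du\Big).
\end{equation}
Here $\Pi_1,\ldots,\Pi_k$ are centred compound Poisson processes with rate $N^2$ and jumps distributed as $S/N$, independent of each other and of the state at time $r$.

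\paragraph{The Brownian Game}
In this game $M$ in \eqref{eq:X} is replaced by a Brownian motion whose coordinates are independent with variance $2s$ per unit time. Inspectors see $V$, and any initial law with a finite fourth moment is allowed. By Brownian scaling, the game does not depend on the choice of $N$. We call the two original versions the \emph{queueing games}. Unless we say otherwise, an equilibrium may belong to any of the three. The following is proved in Appendix \ref{app:exist}.

\begin{proposition} \label{prop:exist}
Each of the three games has an equilibrium from every initial condition described above.
\end{proposition}

\paragraph{Heavy Traffic}
Fix $K\geq1$. Our assumptions at scale $N$ are as follows.
\begin{enumerate}[label=(H\arabic*)]
\item For every class, $N/K\leq\theta_j\leq N$ and $\kappa_j\geq N/K$.
\item For every $\tau\geq0$, $\int_\tau^{\tau+N^2}(k-\lambda(u))^+\,du\leq KN$.
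\item The equilibrium is in steady state, or $E|V(\tau_*)|^4\leq KN^4$.
\end{enumerate}
Throughout, $C$ denotes a constant depending only on $k$, $K$ and the service distributions involved. Likewise, $\delta$ denotes a quantity depending only on these and on $N$ which tends to $0$ as $N\to\infty$. Both may change from line to line. We write $\|\cdot\|_p$ for the $L^p$ norm.

\section{Properties of Equilibria} \label{sec:props}
We begin with two estimates, proved in Appendix \ref{app:tail}. Workloads remain of order $N$ however large the demand, and queue lengths are almost as informative as workloads.

\begin{lemma} \label{lem:tail}
Suppose that (H3) holds and $\theta_j\leq N$ for all $j$. In every equilibrium and at all times $t$:
\begin{enumerate}[label=(\roman*)]
\item $P(X_i(t)>x)\leq Cx^{-3}$ for all $i$ and $x>0$, and hence $\|X(t)\|_2\leq C$;
\item the maximum of \eqref{eq:UI} at $\tau=N^2t$ is at least $E[u_{jI}(V(\tau))]-C\sqrt N$.
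\end{enumerate}
\end{lemma}

Our first inequality compares two equilibria, the second marked by primes. An inspector who sees the workloads does at least as well as one who copies a decision made in another system, however the two systems are coupled.

\begin{lemma} \label{lem:mono}
Take two equilibria as in Lemma \ref{lem:tail}, with the same classes and the same arrival rates from time $0$. Under any coupling, for almost every $t\geq0$,
$$E\big[(X(t)-X'(t))\cdot(b(t)-b'(t))\big]\leq CN^{-1/2}\big(\iota(t)+\iota'(t)\big).$$
If inspectors see workloads in both, the left side is at most $0$, without the hypotheses of Lemma \ref{lem:tail}.
\end{lemma}
\begin{proof}
Fix an arriving class $j$. Let $q$ be its inspection probability and $p$ its vector of blind joining probabilities, and put $\zeta=p+q\xi_j$. Since $\xi_j'\cdot(\theta_j\one-V)\leq(\theta_j-\min_iV_i)^+$, Lemma \ref{lem:tail}(ii) shows that inspecting in the first system is worth at least $E[\xi_j'\cdot(\theta_j\one-V)]-\kappa_j-C\sqrt N$. A customer there cannot gain by switching to the probabilities $(p',q')$, so
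$$E[\zeta\cdot(\theta_j\one-V)]-q\kappa_j\geq E[\zeta'\cdot(\theta_j\one-V)]-q'\kappa_j-Cq'\sqrt N .$$
Adding the same inequality with the systems exchanged gives
$$E[(\zeta-\zeta')\cdot(V-V')]\leq C(q+q')\sqrt N.$$
Multiply by $\lambda_j$ and sum over $j$ to obtain the result. If workloads are seen, the terms in $\sqrt N$ are absent.
\end{proof}

The second inequality compares an inspector with a blind customer who joins each queue equally often. Write $\Var X=E|X-m|^2$.

\begin{proposition} \label{prop:spend}
In every equilibrium, for $0\leq r\leq t$,
\begin{equation} \label{eq:var}
\sum_j\frac{\kappa_j}{N}\int_r^t\iota_j\,du+\int_r^t m\cdot dEL\leq\frac12\Var X(r)+ks(t-r)+\frac sN\,\one\cdot m(t).
\end{equation}
Consequently, without assuming (H1)--(H3),
$$\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\sum_j\kappa_j\eta_j(u)\,du\leq ks .$$
\end{proposition}
\begin{proof}
Any given equilibrium meets the hypotheses of Lemma \ref{lem:tail} for some $N$ and $K$, so its second moments are bounded in time. If $\iota_j>0$, inspecting is at least as good as joining blindly with probabilities $E[\xi_j]$. By \eqref{eq:UI}, this says
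\begin{equation} \label{eq:cov}
E[\xi_j\cdot(X-m)]\leq-\kappa_j/N .
\end{equation}
Apply It\^o's formula to $|X|^2$, use $X\cdot dL=0$, take expectations and subtract $|m|^2$. The deterministic drift $c$ cancels, leaving
$$\Var X(t)-\Var X(r)=2\sum_j\int_r^t\iota_jE[\xi_j\cdot(X-m)]\,du-2\int_r^t m\cdot dEL+\sum_iE\langle M_i\rangle(r,t].$$
By \eqref{eq:m}, $\int_r^tE[b_i]\,du\leq m_i(t)$, so $E\langle M_i\rangle(r,t]\leq2s(t-r+m_i(t)/N)$. With \eqref{eq:cov} this gives \eqref{eq:var}. The last claim follows because $\kappa_j\iota_j/N=\kappa_j\eta_j$ and $m$ is bounded.
\end{proof}

In words, random input creates variance at rate at most $2ks$ in the long run, and each inspection destroys at least $2\kappa_j$ of it. We next deduce bounds which hold however erratically demand behaves. Write
$$\Theta(r,u]=\int_r^u\iota\,dv+\one\cdot EL(r,u]\qquad\text{and}\qquad g_i=m_i-\min_l m_l .$$

\begin{lemma} \label{lem:window}
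Assume (H1)--(H3). In every equilibrium, for $0\leq r\leq u\leq r+1$, each of the following is at most $C$:
$$\Theta(r,u],\qquad \Big|\int_r^uc_i\,dv\Big|,\qquad \Big|\int_r^ub_i\,dv\Big|,\qquad \|L(r,u]\|_4,$$
and the total variation of $g_i$ on $[r,u]$.
\end{lemma}
\begin{proof}
By \eqref{eq:var}, (H1) and Lemma \ref{lem:tail}, both $\int_r^u\iota\,dv$ and $\int_r^um\cdot dEL$ are at most $C$. To control idling when $m_i$ is small, put $y_i=(1/K-m_i)^+$. If $y\neq0$, some blind action has positive utility for every class. Then nobody balks blindly, and blind joiners use only queues where $y_i$ is largest. Hence
$$y\cdot c\geq\Big(\max_iy_i\Big)\big(N(\lambda-k)-\iota\big)\geq-N(k-\lambda)^+-\iota .$$
By \eqref{eq:m}, $\frac12d|y|^2\leq-y\cdot c\,dv-y\cdot dEL$. Integrating and using (H2) gives $\int_r^uy\cdot dEL\leq C$. Since $m_i+y_i\geq1/K$, we obtain $\Theta(r,u]\leq C$.

The bound for $c_i$ now follows from \eqref{eq:m}, and that for $b_i$ from $0\leq b_i-c_i\leq\iota$. Skorokhod's formula gives $L_i(r,u]\leq C+\sup_{v\in[r,u]}|M_i(r,v]|$. The clock in \eqref{eq:clock} is at most $C$, so Doob's inequality bounds the fourth moment.

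While $g_i>0$, nobody joins queue $i$ blindly, so $c_i\leq c_l$ for every $l$. By \eqref{eq:m}, over such a period no difference $m_i-m_l$ increases by more than $\Theta$ does. The same is then true of their maximum $g_i$. As $g_i$ is continuous and non-negative, $g_i(v)-\Theta(r,v]$ is non-increasing in $v$. The total variation of $g_i$ is therefore at most $g_i(r)+2\Theta(r,u]\leq C$.
\end{proof}

\section{Equilibrium Structure in Heavy Traffic} \label{sec:structure}
Let $\Was(Y,Y')$ be the quadratic Wasserstein distance between the laws of $Y$ and $Y'$, that is, the least value of $\|Y-Y'\|_2$ over all couplings. For two equilibria write
$$w(t)=\Was(X(t),X'(t))=\frac1N\Was\big(V(N^2t),V'(N^2t)\big).$$

\begin{theorem} \label{thm:main}
Fix $k$, $K$ and two service distributions with mean $1$, the same second moment $2s$ and finite sixth moments. For every $\epsilon>0$ there are $N_0$, $\phi>0$ and $T$ with the following property. Let $N\geq N_0$ and take any two equilibria satisfying (H1)--(H3), one for each distribution, with the same classes and the same arrival rates from time $0$. Each may belong to either queueing game or to the Brownian game. Then
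\begin{equation} \label{eq:main}
w(t)^2\leq\epsilon^2+\big(w(0)^2-\phi\lfloor t\rfloor\big)^+\qquad\text{for all }t\geq0,
\end{equation}
and $w(t)\leq\epsilon$ for all $t\geq T$.
\end{theorem}

The constants depend neither on the number of classes nor on the arrival rates. Each $u_{ja}$ is $1$-Lipschitz, so by Lemma \ref{lem:tail}(ii) the equilibrium utilities of any class at time $N^2t$ differ between the two systems by at most $Nw(t)+C\sqrt N$. If demand is periodic, we may compare an equilibrium with itself shifted by any number of periods. After time $TN^2$, all its cycles therefore agree to within $\epsilon N$.

We prove the theorem in two steps, assuming its hypotheses and that $N$ is large.

\subsection{Equilibria Barely Move Apart}
Fix $r\geq0$. We couple the systems on $[r,r+1]$ as follows. Couple $X(r)$ and $X'(r)$ optimally, and complete each to a full state using its conditional law. Independently, take a Brownian motion $B$ with variance $2s$ in each coordinate. A Brownian game is driven by $B$ itself.

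For a queueing game we use \eqref{eq:clock}. By Donsker's theorem, the Skorokhod representation and Doob's $L^4$ inequality, $\Pi$ can be coupled with $B$ so that $\|\sup_{[0,2]}|\Pi-B|\|_2\leq\delta$. We do this for each queueing system, independently of the states at time $r$. By Lemma \ref{lem:window}, the clock in \eqref{eq:clock} is within $C/N$ of $t-r$. The uniform continuity of $B$ then shows that the errors $e(u)=M(r,u]-B(u-r)$ and $e'(u)=M'(r,u]-B(u-r)$ satisfy
\begin{equation} \label{eq:e}
E[e(u)]=E[e'(u)]=0,\qquad \|e^*\|_2\leq\delta,\quad\text{where } e^*=\sup_{[r,r+1]}(|e|+|e'|).
\end{equation}
Write $D=X-X'$.

\begin{lemma} \label{lem:couple}
Under this coupling, for $u\in[r,r+1]$,
$$E|D(u)|^2+2E\int_r^u\big(X'\cdot dL+X\cdot dL'\big)\leq w(r)^2+\delta .$$
In particular, $w(u)^2\leq w(r)^2+\delta$.
\end{lemma}
\begin{proof}
By \eqref{eq:X}, the process $\tilde D=D-e+e'$ is continuous and of finite variation. Since $X\cdot dL=X'\cdot dL'=0$, on every path
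\begin{align}
|\tilde D(u)|^2-|D(r)|^2={}&2\int_r^uD\cdot(b-b')\,dv-2\int_r^u\big(X'\cdot dL+X\cdot dL'\big) \nonumber\\
&-2\int_r^u(e-e')\cdot(b-b')\,dv-2\int_r^u(e-e')\cdot d(L-L'). \label{eq:energy}
\end{align}
Take expectations. The first term on the right is at most $CN^{-1/2}$ by Lemmas \ref{lem:mono} and \ref{lem:window}. In the third, $c-c'$ may be very large, but it is deterministic and so contributes nothing by \eqref{eq:e}. The rest of the third term is at most $2E[e^*]\int_r^u(\iota+\iota')\,dv\leq\delta$. The fourth is at most $C\|e^*\|_2\leq\delta$ by the Cauchy--Schwarz inequality and Lemma \ref{lem:window}. Finally, $E|D(u)|^2\leq E|\tilde D(u)|^2+\delta$ by \eqref{eq:e} and Lemma \ref{lem:tail}.
\end{proof}

\subsection{Distant Equilibria Move Together}
The errors in Lemma \ref{lem:couple} could accumulate over time. They are offset by the integral on the left, which is positive when a server idles in one system while having work in the other.

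\begin{lemma} \label{lem:strict}
For each $\epsilon\in(0,1)$ there is $\phi>0$ such that, for all large $N$ and all $t\geq0$,
$$w(t+1)^2\leq\max\{\epsilon^2,\;w(t)^2-\phi\}.$$
\end{lemma}
\begin{proof}
Suppose the inequality fails at $t$. We reach a contradiction by choosing first a small $h$ with $1/h$ an integer, then a small $\phi$, and then a large $N$.

Divide $[t,t+1]$ into intervals of length $h$. By Lemma \ref{lem:window}, on one of them, $J=[r,r+h]$, the increments of $\Theta$ and $\Theta'$ and the total variations of all $g_i$ and $g_i'$ are at most $Ch$. This choice involves no coupling. Now couple the systems from time $r$. For $u\in J$, Lemma \ref{lem:couple} gives $w(u)^2\geq w(t+1)^2-\delta$ and $w(r)^2\leq w(t)^2+\delta$. Hence $w(r)^2\geq\epsilon^2-\delta$ and $E|D(u)|^2\geq w(r)^2-\phi-\delta$. Using Lemma \ref{lem:couple} again,
\begin{align}
\big|E|D(u)|^2-E|D(r)|^2\big|&\leq\phi+\delta\qquad(u\in J), \label{eq:flat}\\
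2E\int_J\big(X'\cdot dL+X\cdot dL'\big)&\leq\phi+\delta . \label{eq:small}
\end{align}

\emph{Step 1: the two drifts nearly agree on $J$.} Put $a(u)=\int_r^u(c-c')\,dv$. Since $m_i-m_1=g_i-g_1$, equation \eqref{eq:m} and the choice of $J$ give $|a_i(u)-a_1(u)|\leq Ch$ for all $i$. By H\"older's inequality and Lemma \ref{lem:window},
$$\|L(r,u]\|_2\leq\|L(r,u]\|_1^{1/3}\|L(r,u]\|_4^{2/3}\leq Ch^{1/3},$$
and similarly for $L'$. Therefore $\|D(u)-D(r)-a_1(u)\one\|_2\leq Ch^{1/3}+\delta$.

Let $f(y)=E|D(r)+y\one|^2-E|D(r)|^2$. By \eqref{eq:flat}, $|f(a_1(u))|\leq C(h^{1/3}+\phi+\delta)$ on $J$. The function $a_1$ is continuous and starts at $0$, so if it takes a value $y$ on $J$ it also takes $y/2$. As $f(y)-2f(y/2)=ky^2/2$, we get $a_1(u)^2\leq C(h^{1/3}+\phi+\delta)$. Put $\epsilon_1=\epsilon/(2\sqrt k)$. We can now fix $h$ so that, for all small $\phi$ and large $N$, on every path
\begin{equation} \label{eq:drift}
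\Big|\int_r^u(b_i-b_i')\,dv\Big|\leq\frac{\epsilon_1}{4}\qquad\text{for all } i \text{ and all } u\in J.
\end{equation}

\emph{Step 2: an event of positive probability.} For large $N$, some $i$ has $E[D_i(r)^2]\geq3\epsilon_1^2$. The event $|D_i(r)|<\epsilon_1$ contributes at most $\epsilon_1^2$ to this expectation. By Lemma \ref{lem:tail}(i), so does the event $\max\{X_i(r),X_i'(r)\}>x_1$, for a suitable $x_1$ depending only on $\epsilon$ and $C$. Thus, with probability at least $\epsilon_1^2/x_1^2$,
\begin{equation} \label{eq:event}
|D_i(r)|\geq\epsilon_1\qquad\text{and}\qquad\max\{X_i(r),X_i'(r)\}\leq x_1 .
\end{equation}
Let $C_1$ be the constant of Lemma \ref{lem:window}. Let $G$ be the event that \eqref{eq:event} holds, $B_i(h)\leq-x_1-C_1-1$, and $e^*\leq\epsilon_1/4$. The first two requirements are independent, and the probability of the third tends to $1$. Hence $P(G)\geq p_0$ for large $N$, where $p_0>0$ does not depend on $\phi$, $N$, $t$ or the equilibria.

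\emph{Step 3: idling on $G$.} Take a path in $G$ with $D_i(r)\geq\epsilon_1$; the other sign is symmetric. Since $X_i'(r+h)\geq0$, equation \eqref{eq:X} forces $L_i'(r,r+h]\geq1-\epsilon_1/4\geq\epsilon_1/2$. By \eqref{eq:drift}, for $u\in J$,
$$X_i(u)\geq D_i(u)\geq\epsilon_1/2-L_i'(r,u].$$
As $L_i'$ is continuous,
$$\int_JX_i\,dL_i'\geq\int_0^{\epsilon_1/2}\Big(\frac{\epsilon_1}{2}-l\Big)\,dl=\frac{\epsilon_1^2}{8}.$$
Now \eqref{eq:small} gives $p_0\epsilon_1^2/4\leq\phi+\delta$, which is false for small $\phi$ and large $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may take $\epsilon<1$. Apply Lemma \ref{lem:strict} with $\epsilon/2$. By induction, $w(n)^2\leq\max\{\epsilon^2/4,\,w(0)^2-n\phi\}$ for every integer $n\geq0$. Between integers, Lemma \ref{lem:couple} adds at most $\delta\leq\epsilon^2/2$. This proves \eqref{eq:main}. The last claim follows since $w(0)\leq C$ by Lemma \ref{lem:tail}.
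\end{proof}

\subsection{The Equilibrium of the Brownian Game}
We now describe the equilibrium that all the others approximate. For constant positive arrival rates, let $p_{ja}$ be the probability that class $j$ takes action $a\in\{0,1,\ldots,k,I\}$, and define
$$\Phi_p(v)=\one\cdot v+\sum_{j,a}\lambda_jp_{ja}u_{ja}(v),\qquad \Xi(p)=\int_{[0,\infty)^k}e^{-\Phi_p(v)/s}\,dv .$$

\begin{theorem} \label{thm:brown}
The following hold in the Brownian game, without (H1)--(H3).
\begin{enumerate}[label=(\roman*)]
\item For two equilibria with the same classes and arrival rates, $\Was(V(\tau),V'(\tau))$ is non-increasing. The initial law determines the law of the equilibrium workload process.
\item For constant positive arrival rates, the steady-state equilibria are the minimisers of the convex function $\Xi$. A minimiser exists, and all minimisers give the same workload density $e^{-\Phi_p/s}/\Xi(p)$.
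\end{enumerate}
\end{theorem}
\begin{proof}
For (i), couple optimally at time $r$ and drive both systems by the same Brownian motion. Then $e=e'=0$, so \eqref{eq:energy} and the last part of Lemma \ref{lem:mono} give $E|D(u)|^2\leq w(r)^2$ for all $u\geq r$. If the initial laws agree, the two processes coincide.

For (ii), note that $-\nabla u_{ja}(v)$ is, for almost every $v$, the vector of joining probabilities under action $a$. The drift of $V$ is therefore $-\nabla\Phi_p$. Such a reflected diffusion is reversible with respect to $e^{-\Phi_p/s}\,dv$. It has a stationary law exactly when $\Xi(p)<\infty$, and that law is the normalised measure. As $u_{jI}$ is bounded, $\Xi(p)<\infty$ exactly when every $\beta_i<1$. This relatively open set contains the strategy in which everyone balks, and on it
$$\frac{\partial\Xi}{\partial p_{ja}}=-\frac{\lambda_j}{s}\,\Xi(p)\,E[u_{ja}(V)].$$
The first-order conditions for a minimum are thus the equilibrium conditions. They are sufficient because $\Phi_p$ is affine in $p$, which makes $\Xi$ convex. By Fatou's lemma $\Xi$ is lower semicontinuous, so it has a minimiser. By strict convexity of the exponential, all minimisers have the same $\Phi_p$.
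\end{proof}

Under constant demand and (H1)--(H3), Theorem \ref{thm:main} now places the workload law of every queueing equilibrium within $\epsilon N$ of this density from time $TN^2$ onwards, provided $N\geq N_0$.

\section{Social Welfare in Steady State} \label{sec:SW}
We return to the original units and to constant demand. As in \cite{CAA}, the social welfare of a class is the expected utility of one of its arrivals at equilibrium.

\subsection{One Class: Equilibrium Probabilities}
We drop the index $j$, take $\lambda>0$ and write $U^*$ for the welfare. Let $P_I$, $P_J$ and $P_B$ be the probabilities of inspecting, joining some queue blindly, and balking. For real $\gamma$ put
$$A_0=\int_0^\theta e^{-\gamma z}\,dz,\qquad A_1=\int_0^\theta ze^{-\gamma z}\,dz,$$
and let $\ell_1(\gamma)$ be the positive root of
\begin{equation} \label{eq:quad}
k\ell^2+\big((k-1)A_0-\kappa\big)\ell-\kappa A_0=0 .
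\end{equation}
Let $\ell_0(\gamma)=-1/\gamma$ for $\gamma<0$ and $\ell_0(\gamma)=\infty$ otherwise. Finally, put
$$\psi(\gamma)=\max\Big\{\theta-k\ell_0(\gamma),\;\frac{A_1}{A_0+\ell_1(\gamma)}-\kappa\Big\},\qquad \gamma_0=\frac{\lambda-k}{s}.$$

\begin{theorem} \label{thm:closed}
Consider the Brownian game with one class and $\theta,\kappa>s$. The function $\psi$ is strictly decreasing. Let $\gamma=\gamma_0$ if $\psi(\gamma_0)\geq0$, and otherwise let $\gamma$ be the zero of $\psi$. With $\ell=\min\{\ell_0(\gamma),\ell_1(\gamma)\}$, the unique steady-state equilibrium has
$$\lambda P_I=s\Big(\gamma+\frac1\ell\Big),\qquad \lambda P_J=k-\frac s\ell,\qquad \lambda P_B=s(\gamma_0-\gamma),\qquad U^*=\psi(\gamma_0)^+ .$$
\end{theorem}
\begin{proof}
An equilibrium exists by Theorem \ref{thm:brown}. Its function $\Phi_p$ is unique and hence symmetric, so all $\beta_i$ have a common value $\beta<1$. Define $\ell=s/(k(1-\beta))$ and $\gamma=\eta/s-1/\ell$. The three formulae for the probabilities then hold, and it remains to identify $\ell$ and $\gamma$.

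Let $Y=\min_iV_i$. By Theorem \ref{thm:brown}(ii), $Y$ has density proportional to $e^{\gamma(y-\theta)}$ on $[0,\theta]$ and to $e^{-(y-\theta)/\ell}$ above $\theta$. The other $k-1$ workloads exceed $Y$ by independent exponential amounts of mean $k\ell$. Hence $\sigma=P(Y>\theta)=\ell/(A_0+\ell)$, and the utilities of inspecting and of joining blindly are
\begin{equation} \label{eq:UIUJ}
U_I=\frac{A_1}{A_0+\ell}-\kappa,\qquad U_J=\theta-E[Y]-(k-1)\ell=\frac{A_1}{A_0+\ell}-(k-1+\sigma)\ell .
\end{equation}

Suppose $\beta=0$. Then $(k-1+\sigma)\ell<s<\kappa$, so nobody inspects. Each workload then has mean $s<\theta$, so nobody balks either, a contradiction. Thus blind joining is optimal.

It follows that $(k-1+\sigma)\ell\leq\kappa$, with equality if $\eta>0$. For fixed $\gamma$ the left side increases with $\ell$, and equality is \eqref{eq:quad}. Also, $\eta\geq0$ means $\ell\leq\ell_0(\gamma)$, with equality if $\eta=0$. Hence $\ell=\min\{\ell_0,\ell_1\}$. The last expression in \eqref{eq:UIUJ} decreases with $\ell$. It equals $\theta-k\ell_0$ at $\ell_0$ and $A_1/(A_0+\ell_1)-\kappa$ at $\ell_1$. Therefore $U_J=\psi(\gamma)$.

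The first entry of $\psi$ is strictly decreasing where it is finite. The second equals
\begin{equation} \label{eq:sigma}
(1-\sigma_1)\frac{A_1}{A_0}-\kappa,\qquad\text{where }\sigma_1\in(0,1)\text{ solves }\quad\frac{\sigma_1(k-1+\sigma_1)}{1-\sigma_1}=\frac{\kappa}{A_0}.
\end{equation}
As $\gamma$ rises, $A_0$ falls, so $\sigma_1$ rises. The ratio $A_1/A_0$, which is the mean of a density proportional to $e^{-\gamma z}$ on $[0,\theta]$, falls. So $\psi$ is strictly decreasing. Finally, we need $\gamma\leq\gamma_0$ and $\psi(\gamma)\geq0$, with $\psi(\gamma)=0$ if anyone balks. These conditions determine $\gamma$ and $U^*$ as stated.
\end{proof}

The theorem includes the case in which all three actions are used. The next result, proved in Appendix \ref{app:rates}, transfers it to the queues. Inspection occurs at rate $O(1/N)$ by Proposition \ref{prop:spend}, so an error of $o(1/N)$ is the relevant precision.

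\begin{corollary} \label{cor:rates}
Fix $k$, $K$ and the service distribution, and assume (H1) and (H2) with one class. As $N\to\infty$, uniformly over steady-state equilibria of either queueing game, the rates $\lambda P_I$, $\lambda P_J$ and $\lambda P_B$ are within $o(1/N)$, and the welfare is within $o(N)$, of the values in Theorem \ref{thm:closed}.
\end{corollary}

\subsection{One Class: Raising $R$ or Lowering $C_I$}
In money, welfare is $c_wU^*$. Its derivatives in $R$ and $C_I$ are therefore those of $U^*$ in $\theta$ and $\kappa$.

\begin{theorem} \label{thm:SW}
In the setting of Theorem \ref{thm:closed}, $U^*$ is non-decreasing in $\theta$ and non-increasing in $\kappa$. Wherever $P_I>0$ and $U^*>0$,
$$0<\frac{\partial U^*}{\partial\theta}<1<-\frac{\partial U^*}{\partial\kappa}.$$
\end{theorem}
\begin{proof}
Consider \eqref{eq:sigma} at $\gamma=\gamma_0$. Raising $\kappa$ raises $\sigma_1$, so the derivative in $\kappa$ is below $-1$. Raising $\theta$ raises $A_0$ and $A_1/A_0$ and lowers $\sigma_1$, so the derivative in $\theta$ is positive. The other entry of $\psi$ is non-decreasing in $\theta$ and free of $\kappa$, which proves the monotonicity.

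The conditions $P_I>0$ and $U^*>0$ define an open set, on which $\gamma=\gamma_0$, $\ell=\ell_1$ and $U^*$ equals \eqref{eq:sigma}. It remains to show that $\partial U^*/\partial\theta<1$ there. Since $\ell=\kappa/(k-1+\sigma_1)$, its derivative $\dot\ell$ in $\theta$ is positive. Up to a constant, the log-density of $Y$ is $\gamma\min\{y,\theta\}-(y-\theta)^+/\ell$. Its derivative in $\theta$ is
$$\Big(\gamma+\frac1\ell\Big)1_{\{y>\theta\}}+\frac{\dot\ell}{\ell^2}(y-\theta)^+,$$
which is non-decreasing and non-constant in $y$. The derivative of $E[Y]$ is the covariance of $Y$ with this function of $Y$, and so is positive. The claim follows from $U^*=\theta-E[Y]-(k-1)\ell$.
\end{proof}

By Corollary \ref{cor:rates}, within the range (H1)--(H2) a higher reward can reduce steady-state welfare in a one-class queueing game by at most $o(N)$. The losses found in \cite{CAA} are thus of lower order in heavy traffic, whereas the advantage of cheaper inspection remains.

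\subsection{Two Classes: Cheaper Inspection Can Harm}
The preceding advice relies on customers being identical. Cheaper inspection may attract impatient customers who spend their whole gain on inspecting and delay everybody else.

\begin{proposition} \label{prop:two}
Take $k=1$, any service distribution with a finite sixth moment, and
$$\lambda_1=1-\frac{4s}{N},\quad\theta_1=\kappa_1=N,\qquad\lambda_2=1,\quad\theta_2=\frac N8 .$$
Lower $\kappa_2$ from $N/8$ to $N/100$. There is an absolute constant $\alpha>0$ such that, for large $N$, in the Brownian steady state the welfare of class 1 falls by $\alpha N$ and that of class 2 stays at $0$. The same holds up to $o(N)$ for any steady-state equilibria of the queueing games.
\end{proposition}
\begin{proof}
Let class 1 join blindly, and let class 2 inspect at rate $zs/N$ and otherwise balk. Then $X=V/N$ has density proportional to $\exp(-4x-z(1/8-x)^+)$. As $z$ increases from $0$, its mean increases strictly from $1/4$ and stays below $3/8$. So blind joining is optimal for class 1 and has negative utility for class 2. Meanwhile $E[(1/8-X)^+]$ decreases continuously to $0$ from $1/8-(1-e^{-1/2})/4$, which lies between $1/100$ and $1/8$.

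Hence $z=0$ gives an equilibrium when $\kappa_2=N/8$. When $\kappa_2=N/100$, an equilibrium is given by the $z>0$ at which $E[(1/8-X)^+]=1/100$; this does not depend on $N$ or $s$. Class 2 has utility $0$ in both cases, and $\alpha$ is the increase in $E[X]$. Theorem \ref{thm:brown} gives uniqueness of the workload laws, and Theorem \ref{thm:main} with $K=100$ gives the last claim.
\end{proof}

\section{Conclusion and Future Research} \label{sec:conc}
Under (H1)--(H3), the inspection game with general service times, changing demand, many classes and parallel queues has a single solution to leading order. An operator can predict it from the demand, the customers' costs and two moments of the service time. Under constant demand, customers who know the time drive the system towards this steady state. The case for investing in accessible information carries over for identical customers, but can fail when some are much less patient than others.

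Our approximation is asymptotic, and we have not given a rate of convergence. We do not claim that equilibria of the queueing games are exactly unique at fixed $N$, and we have proved their existence from given initial conditions but not in steady state. The assumptions exclude inspection costs that are small relative to rewards, and long periods of light load; it would be valuable to remove both restrictions. Finally, Lemma \ref{lem:mono} uses the fact that one payment reveals every queue. The multiple equilibria in \cite{XH} suggest that a separate fee for each queue needs a different theory.

\begin{appendices}
\section{Proof of Proposition \ref{prop:exist}} \label{app:exist}
We use the original units and take $\tau_*=0$. When workloads are seen, fix the rules $\xi_j^\circ$, so that a strategy is a family of functions $p_{ja}(\tau)$. When queue lengths are seen, add the functions $y_{jqa}(\tau)$, the probability of inspecting and then choosing $a\in\{0,\ldots,k\}$ if the lengths are $q$. These satisfy $\sum_ay_{jqa}=p_{jI}$ for each $q$. Give each coordinate the weak-$*$ topology of $L^\infty[0,\infty)$. The set of strategies is then convex, compact and metrisable.

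The utility of an arrival at time $\tau$ is linear in their own coordinates. Apart from $-\kappa_j$, the coefficients have the form $E[u_{ja}(V(\tau))]$ or $E[(\theta_j-V_i(\tau))1_{\{Q(\tau)=q\}}]$. We claim that these are continuous in the strategy of the others.

In a queueing game, condition on the initial state and on the number $n$, classes and service times of the arrivals in $[0,\tau]$. Given also the arrival times $\tau_1<\cdots<\tau_n$, a sequence of decisions has as its probability a product of $n$ strategy coordinates, the $l$th evaluated at $\tau_l$. Only finitely many coordinates can occur. So the conditional expectation is a finite sum of integrals of such products against fixed bounded functions of $(\tau_1,\ldots,\tau_n)$. Tensor products of bounded weak-$*$ convergent sequences converge weak-$*$, so these integrals are continuous. The total input dominates $V$ and $Q$. This lets us remove the conditioning, and shows that the coefficients are summable over $q$ uniformly in the strategy.

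In the Brownian game the drift is locally bounded, so Girsanov's theorem gives a solution which is unique in law. Along a convergent sequence of strategies these laws are tight. On each finite interval their densities with respect to driftless reflected Brownian motion are bounded in $L^2$. Any limit process therefore spends no time on the Lebesgue-null set where some $\xi_j^\circ$ is discontinuous. Under the Skorokhod representation the drift integrals then converge, so the limit solves \eqref{eq:X} for the limiting strategy. Second moments are bounded on finite intervals, and the claim follows.

Now sum the utilities over classes and integrate over $\tau$ with weight $e^{-\tau}/(1+\int_0^\tau\lambda\,du)$. The result is affine in one's own strategy and, by the claim and dominated convergence, jointly continuous in both strategies. The best-response correspondence therefore has a closed graph and non-empty convex values. Such a correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point \cite{Glicksberg}. A measurable pointwise maximiser of the integrand exists, so the fixed point maximises it for almost every $\tau$ and is an equilibrium. \qed

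\section{Proof of Lemma \ref{lem:tail}} \label{app:tail}
Fix a queue $i$. Steps 1 and 2 concern the queueing games in the original units.

\paragraph{Step 1: residual service.}
Let $H(\tau)$ be the remaining service time of the customer in service, or $0$ if there is none. Each service time $S_n$ is independent of the time $T_n$ at which that service begins. Services do not overlap, so the sum of $\min\{S_n,1\}$ over those beginning in a given unit interval is at most $2$. The expected number beginning there is therefore at most $2/E[\min\{S,1\}]$. Hence
$$E[H(\tau)^4]=E\sum_{n:\,T_n\leq\tau}\big((S_n-\tau+T_n)^+\big)^4\leq C\sum_{l\geq0}E\big[((S-l)^+)^4\big]\leq C .$$

\paragraph{Step 2: work up to the last inspector.}
Let $\hat F(\tau)$ be the time until the last inspector present at time $\tau$ departs, or $0$ if none is present. If workloads are seen, an inspector waits at most $N$ before service, so $\hat F(\tau)\leq N+H(\tau+N)$.

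If queue lengths are seen, no decision depends on a service that has not begun. Given the history of the queue lengths, the service times of waiting customers are therefore independent copies of $S$. In particular $E[V_i\mid Q]\geq Q_i-1$, so an inspector joins only if $Q_i\leq N+1$. Then $\hat F(\tau)$ is at most $H(\tau)$ plus a sum of $\lfloor N\rfloor+1$ independent service times.

In both cases $E[((\hat F(\tau)-N-1)^+)^4]\leq CN^2$. Since $\tau+\hat F(\tau)$ is non-decreasing, the supremum of $\hat F$ over an interval of length $N^2$ is at most $N$ plus its maximum over at most $N+1$ points spaced $N$ apart. So $F(t)=\hat F(N^2t)/N$ satisfies
\begin{equation} \label{eq:F}
E\sup_{[t,t+1]}F^4\leq C .
\end{equation}
In the Brownian game we set $F\equiv1$.

\paragraph{Step 3: a pathwise bound.}
Let $Z(r,t]$ be the scaled work brought to queue $i$ by blind joiners, minus the scaled capacity $N(t-r)$. In the Brownian game put $Z(r,t]=\int_r^tc_i\,du+M_i(r,t]$. In every game $Z$ has independent increments, $EZ(r,t]=\int_r^tc_i\,du$, and
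\begin{equation} \label{eq:lower}
X_i(t)\geq Z(r,t].
\end{equation}
The variance of $Z(r,t]$ is $2sd$, where $d=t-r+EZ(r,t]/N$ in a queueing game and $d=t-r$ in the Brownian game. Its sixth central moment is at most $C(1+d)^3$.

For $t_0\leq t$, put $Y=\sup_{r\in[t_0,t]}(F(r)+Z(r,t])$. Then
\begin{equation} \label{eq:upper}
X_i(t)\leq\max\{X_i(t_0)+Z(t_0,t],\;Y\}\leq X_i(t_0)+Y .
\end{equation}
To see this, consider the last time in $[t_0,t]$, if any, at which the queue is empty or an inspector joins it. In the Brownian game use the last time at which $X_i\leq1$.

Suppose that, for some $a,\alpha>0$,
\begin{equation} \label{eq:neg}
EZ(r,t]\leq a-\alpha(t-r)\qquad\text{for all }r\in[t_0,t].
\end{equation}
Split the range of $t-r$ into the blocks $[2^n-1,2^{n+1}-1]$. On each block apply \eqref{eq:F} to $F$, and Doob's inequality, backwards in time, to $Z-EZ$. For large $x$ this gives
\begin{equation} \label{eq:Y}
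P(Y>x)\leq C'\sum_{n\geq0}\Big(\frac{2^n}{(x+2^n)^4}+\frac{2^{3n}}{(x+2^n)^6}\Big)\leq C''x^{-3},
\end{equation}
where the constants depend also on $a$ and $\alpha$, but not on $t_0$ or $t$.

\paragraph{Step 4: bounded means.}
Suppose $m_i(t)>1$. Let $t_0$ be the last earlier time with $m_i\leq1$, or the starting time if there is none. On $(t_0,t]$ nobody joins queue $i$ blindly, so $c_i=-N$ and \eqref{eq:neg} holds with $a=\alpha=1$. By \eqref{eq:upper}, \eqref{eq:Y} and (H3), $m_i(t)\leq\bar m$ for a constant $\bar m$. In steady state, if $m_i>1$ (possibly infinite) then $c_i=-N$ at all times. We then let $t_0\to-\infty$ in the first inequality of \eqref{eq:upper}, where $X_i(t_0)+Z(t_0,t]\to-\infty$ in probability, and reach the same conclusion.

\paragraph{Step 5: bounded means force a negative drift.}
By \eqref{eq:lower}, $E[Z(r,t]^+]\leq\bar m$ for all $r\leq t$. Take $t-r=T_0\geq2$, and suppose $EZ(r,t]\geq-1$. Then $T_0-1\leq d\leq T_0+\bar m$. For $W=Z(r,t]-EZ(r,t]$, H\"older's inequality gives
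$$\bar m+1\geq E[W^+]=\tfrac12E|W|\geq\frac{E[W^2]^{5/4}}{2E[W^6]^{1/4}}\geq\frac{\sqrt{T_0}}{C}.$$
This is false for a large constant $T_0$. So $EZ<-1$ over every interval of length $T_0$, while $EZ\leq\bar m$ over every interval. Hence \eqref{eq:neg} always holds with $a=\bar m+1$ and $\alpha=1/T_0$. Take $t_0$ to be the starting time, or let $t_0\to-\infty$ in steady state. Then \eqref{eq:upper}, \eqref{eq:Y} and (H3) give part (i).

\paragraph{Step 6: the value of queue lengths.}
Only queue-length inspection needs attention in part (ii). By part (i) and the independence noted in Step 2, $E[Q_i]\leq E[V_i]+1\leq CN$, and
$$E|V_i-Q_i|\leq E[H]+1+C\sqrt{E[Q_i]}\leq C\sqrt N .$$
An inspector who applies the rule $\xi_j^\circ$ to $Q$ in place of $V$ loses at most $2\max_i|V_i-Q_i|$. This proves part (ii). \qed

\section{Proof of Corollary \ref{cor:rates}} \label{app:rates}
Let primes denote the Brownian steady state. Since $w$ is constant, Theorem \ref{thm:main} gives $w\to0$, which proves the claim about welfare. For the rates it suffices to show that $\iota-\iota'\to0$ and $\one\cdot(c-c')\to0$ along any sequence of equilibria with $N\to\infty$.

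By Lemma \ref{lem:window}, the constants $c$, $\iota$, $c'$ and $\iota'$ are bounded. Pass to a subsequence on which they converge, keeping the same symbols for the limits, and on which $\theta/N\to\hat\theta>0$. The coordinates of $c'$ are equal and negative. They stay away from $0$ because $s/|c_i'|\leq m_i'\leq C$, by comparison with the queue fed only by blind joiners. Hence both $X'$ and $X$ converge in law to the density
$$\pi(x)\propto\exp\Big(\big[c'\cdot x-\iota'(\hat\theta-\min_ix_i)^+\big]/s\Big).$$

Let $f$ be smooth with compact support in the open orthant. In the queueing game, stationarity and a Taylor expansion of the jumps give
$$E[b\cdot\nabla f(X)+s\Delta f(X)]=O(1/N).$$
Let $\xi^\circ$ be the workload rule with threshold $\hat\theta$. By Lemma \ref{lem:tail}(ii), an inspector's expected scaled loss tends to $0$. As $\pi$ gives no mass to ties between options, $\xi-\xi^\circ(X)\to0$ in probability. Therefore
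$$\int\big((c+\iota\xi^\circ)\cdot\nabla f+s\Delta f\big)\,\pi\,dx=0 .$$
The same identity holds with $c'$ and $\iota'$, because $s\nabla\pi=(c'+\iota'\xi^\circ)\pi$. So the field $(c-c'+(\iota-\iota')\xi^\circ)\pi$ has zero divergence in the open orthant. Its normal component cannot jump across the surface $\min_ix_i=\hat\theta$, which forces $\iota=\iota'$. On the region $\min_ix_i>\hat\theta$, zero divergence means $(c-c')\cdot c'=0$. Since $c'$ is a non-zero multiple of $\one$, we obtain $\one\cdot(c-c')=0$. \qed
\end{appendices}

\end{document}
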